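# A Short Proof of Asymptotic Normality for the Bias Reducing Projection Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Yi and Zhang (2022), the asymptotic normality of their bias reducing projection (BRP) estimator. One concentration event for the design and one deterministic inequality control the screening statistics and the final estimator together. The result covers every case in which the original argument is valid. Its better constants also close a gap in that argument, unless one tuning parameter is very small. A few more lines treat sparse linear combinations of the coefficients.

*Key words and phrases:* Asymptotic normality, debiased Lasso, projection direction, quadratic programming.

## 1. Introduction

Confidence intervals in high-dimensional regression are often built by correcting a sparse estimator along a projection direction. Zhang and Zhang (2014) and van de Geer et al. (2014) take this direction from a nodewise regression. Javanmard and Montanari (2014) minimize the variance under a bias constraint, and Athey, Imbens and Wager (2018) use a penalized program of the same kind. Voltarelli and Oliveira (2026) weaken the usual tail assumptions. Yi and Zhang (2022), henceforth YZ, first estimate the set of strong signals and then penalize the biases of strong and weak signals separately. Their direction therefore depends on the noise.

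The only proof of their Theorem 1 that we know is the original one. It uses five lemmas, two corollaries and a proposition, and carries several tolerance parameters through separate bounds for numerators, denominators and norms. We reduce the preparation to two short lemmas by means of three observations.

1. Every design quantity needed is a value of the sample covariance form on a fixed set of $2p$ vectors, so one Chernoff bound controls them all.
2. The objective is homogeneous, so a comparison vector need not be normalized before it is estimated.
3. All the final objectives are equivalent to the preliminary one, and its square root bounds the studentized bias. The final program thus needs no analysis of its own.

The plan of comparing with a population direction, identifying the selected set and applying Lyapunov's theorem is that of YZ. Our comparison vector is proportional to theirs. Writing it through the precision matrix follows Javanmard and Montanari (2014, Theorem 2.4(b) of the arXiv version), and similar comparisons of objectives appear in Hirshberg and Wager (2021). The moment calculations are standard (Vershynin (2010)). Lyapunov's theorem is the only substantial result quoted in the main proof.

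Section 2 defines the estimator. Section 3 states the theorem and compares its conditions with those of YZ. Section 4 treats linear combinations, and Section 5 records what remains open. Proofs are in Section 6, where **Sections 6.1 and 6.2 contain the entire proof of the main theorem**.

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $e_l$ for the $l$th coordinate vector. Let $\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|\xi|^q)^{1/q}$ and $\lambda=\sqrt{(\log p)/n}$. Limits are taken as $n,p\to\infty$.

## 2. Projection-based estimator

Consider the model $Y=\mathbf X\beta+\epsilon$, where $\mathbf X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$, and put $s_0=\max(1,\|\beta\|_0)$. Let $\hat\beta$ and $\hat\sigma$ be preliminary estimators of $\beta$ and of the noise level $\sigma$. For $v\in\mathbb R^n$ and $I\subset\{1,\dots,p\}$, define

$$
\tilde\beta_l(v)=\frac{v^\top(Y-\mathbf X_{-l}\hat\beta_{-l})}{n},\qquad
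u_I(v)=\max_{k\in I}\frac{|v^\top X_k|}{n},\qquad
Z(v)=\frac{v^\top\epsilon}{\sigma\|v\|},
$$

with $u_\emptyset=0$ and $Z(0)=0$. The subscript $-l$ stands for all indices except $l$.

Fix positive constants $C_0,C_1,C_2,\tau$. The preliminary direction $\hat v_l$ minimizes

$$
Q_l(v)=n^{-1}\|v\|^2+C_0\lambda^{-2}u_{-l}(v)^2\quad\text{subject to }v^\top X_l=n. \tag{2.1}
$$

These directions determine the surrogate set

$$
\hat A=\{l:|T_l|>\sqrt{\tau\log p}\},\qquad T_l=\frac{n\tilde\beta_l(\hat v_l)}{\hat\sigma\|\hat v_l\|}.
$$

Let $j$ be the coordinate of interest. For an index set $A$, let $v_A$ minimize

$$
F_A(v)=n^{-1}\|v\|^2+\lambda^{-2}\{C_1u_{A\setminus\{j\}}(v)^2+C_2u_{A^c\setminus\{j\}}(v)^2\}\quad\text{subject to }v^\top X_j=n. \tag{2.2}
$$

The BRP estimator is $\tilde\beta_j(\tilde v_j)$, where $\tilde v_j=v_{\hat A}$. Programs (2.1) and (2.2) are (3.2) and (2.8) of YZ with the slack variables eliminated. Their solutions are unique by strict convexity. By Lemma 2, they are feasible with probability tending to one. We set the solution to zero otherwise.

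## 3. Main results

### 3.1 Surrogate set

We state the hypotheses of YZ in the form in which their Supplementary Material uses them. The constants in these hypotheses do not depend on $n$.

**Assumption 1.** For a set $B$ and constants $0\le d_0<d_1$, we have $|\beta_l|\le\sigma\sqrt{d_0}\,\lambda$ when $l\notin B$, and $|\beta_l|\ge\sigma\sqrt{d_1}\,\lambda$ when $l\in B$.

**Assumption 2.** The errors are independent of each other and of $\mathbf X$, with mean zero, variance $\sigma^2>0$ and $\|\epsilon_i\|_{\psi_2}\le\kappa_\epsilon$.

**Assumption 3.** $\|\hat\beta-\beta\|_1=O_p(s_0\lambda)$.

**Assumption 4.** $\hat\sigma/\sigma\to1$ in probability.

**Assumption 5.** The rows $x_i$ of $\mathbf X$ are i.i.d. with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ are at least $\Lambda_{\min}>0$, and $\|a^\top x_i\|_{\psi_2}\le\kappa\|a\|$ for all $a$.

**Assumption 6.** $s_0\log p/\sqrt n\to0$.

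In particular, $\lambda\to0$ and $|B|\le s_0$. Put $\Omega=\Sigma^{-1}$, $D=\max_l\Sigma_{ll}$ and $\omega=\max_l\Omega_{ll}$, so that

$$
\Lambda_{\min}\le D\le2\kappa^2,\qquad 1/D\le\omega\le1/\Lambda_{\min}. \tag{3.1}
$$

Define

$$
\nu=\frac{\sqrt{32}\,\kappa_\epsilon}{\sigma},\qquad
M_0=\omega\Big(1+\frac{81C_0\kappa^4}{\Lambda_{\min}}\Big),\qquad
\gamma=\frac{\log\max(1,|B|)}{\log p}\in[0,1].
$$

Our condition on the threshold is

$$
\sqrt{d_0D}+\nu<\sqrt\tau<\sqrt{d_1/M_0}-\nu\sqrt\gamma. \tag{3.2}
$$

If the terms vary with $n$, the inequalities here and in (3.5) must hold with a fixed positive margin for large $n$.

**Proposition 1.** *Under Assumptions 1–6, the left inequality in (3.2) implies $\mathbb P(\hat A\subset B)\to1$, and the right one implies $\mathbb P(\hat A\supset B)\to1$.*

### 3.2 Bias reducing projection estimator

**Theorem 1.** *Let Assumptions 1–6 and (3.2) hold. Suppose that*

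$$
\text{the errors are Gaussian, or }\ \|\tilde v_j\|_{2+\delta}/\|\tilde v_j\|=o_p(1)\ \text{ for some }\delta>0. \tag{3.3}
$$

*Then*

$$
\frac{\sqrt n\,\{\tilde\beta_j(\tilde v_j)-\beta_j\}}{\hat\sigma\,n^{-1/2}\|\tilde v_j\|}\ \xrightarrow{d}\ N(0,1). \tag{3.4}
$$

YZ assume almost sure convergence in (3.3), which is stronger.

### 3.3 The signal strength condition

In our notation, the threshold condition of YZ is

$$
\sqrt{d_0D}+\sqrt e\,\nu<\sqrt\tau<\sqrt{d_1/M},\qquad
M=\omega^2\Big(16e^2C_0\max_l\kappa_{0l}^2+\max_l\Omega_{ll}^{-1}\Big), \tag{3.5}
$$

where $\kappa_{0l}=2\kappa^2(1+\sqrt{\Sigma_{ll}/\Lambda_{\min}})$. This $M$ comes from the substitution they prescribe in their (S3.5), where $C_0$ is written $C_2$. Their display of the result inverts the factors $\omega$ and $8e^2$, which we treat as a misprint.

Put $c=\sqrt{d_1/M}-\sqrt\tau$. The last step in the proof of their Proposition 1 is a union bound, which vanishes only if

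$$
|B|\,p^{-c^2/(e\nu^2)}\to0. \tag{3.6}
$$

They justify this step by "$s_0\ll p$". That is enough if it means $\log s_0=o(\log p)$, but not if it means $s_0=o(p)$.

**Proposition 2.** *Under Assumption 5, condition (3.5) implies (3.2) if either (i) condition (3.6) holds, or (ii) $C_0D\ge1/40$.*

By (i), Theorem 1 contains everything that the original argument establishes. By (ii), it gives the theorem of YZ without (3.6) whenever $C_0D\ge1/40$. Their tuning study has $D=1$ and settles on $C_0=2$.

For very small $C_0$, condition (3.5) alone does not make $\hat A$ consistent, as Example 1 in Section 6.3 shows. Normality can survive this failure.

**Proposition 3.** *If $s_0^4\log p=o(n)$, Theorem 1 holds without the right inequality in (3.2).*

## 4. Inference on a sparse linear combination

Let $a\ne0$ be a nonrandom vector supported on a nonrandom set $S$ of size $s$. Define $\tilde v_a$ by (2.2) with $A=\hat A$, replacing $\{j\}$ by $S$ and the constraint by $\mathbf X_S^\top v=na_S$. Put $\tilde\beta_S(v)=v^\top(Y-\mathbf X_{-S}\hat\beta_{-S})/n$.

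**Theorem 2.** *Let Assumptions 1–6 and (3.2) hold, let (3.3) hold for $\tilde v_a$, and suppose that $s\lambda\to0$. Then*

$$
\frac{n\{\tilde\beta_S(\tilde v_a)-a^\top\beta\}}{\hat\sigma\|\tilde v_a\|}\ \xrightarrow{d}\ N(0,1).
$$

The proof avoids the covering arguments and operator norm bounds in Lemmas 6–10 of YZ. Those lemmas allow $s=o(n)$. However, their Corollary 3 needs $(\xi_0')^2$ to be at least of order $s$, so their bound on the objective is $O(1)$ only for bounded $s$. We make no claim when $s\lambda\not\to0$.

## 5. Concluding remark

If the theorem of YZ is read as assuming (3.5) without (3.6), one case is proved neither there nor here. It arises when $C_0D<1/40$, condition (3.6) fails, and $s_0^4\log p\ne o(n)$, all at once. We do not know whether (3.4) always holds in that case. By Example 1, no proof through consistency of $\hat A$ can settle it.

## 6. Technical Details

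### 6.1 Concentration inequalities

Let $\hat\Sigma=\mathbf X^\top\mathbf X/n$.

**Lemma 1.** *Let Assumptions 2, 5 and 6 hold.*

1. *If $\mathcal U\subset\mathbb R^p$ is a nonrandom set of at most $2p$ vectors, then with probability tending to one,*
$$
|a^\top(\hat\Sigma-\Sigma)b|\le9\kappa^2\lambda\|a\|\|b\|\quad\text{for all }a,b\in\mathcal U.
$$
2. *If $w_1,\dots,w_N\in\mathbb R^n$ are functions of $\mathbf X$, then $\max_m|Z(w_m)|\le\nu\sqrt{\log N}+O_p(1)$.*

*Proof of Lemma 1.* For unit vectors $a,b$, let $\xi_i=(a^\top x_i)(b^\top x_i)/\kappa^2$. By Cauchy–Schwarz, $E|\xi_i|^q\le(2q)^q$. Since $q!\ge(q/e)^q$,

$$
Ee^{t\xi_i}\le1+tE\xi_i+8t^2+\sum_{q\ge3}(2e|t|)^q\le\exp(tE\xi_i+9t^2)
$$

when $|t|$ is below an absolute constant. Chernoff's bound with $t=\pm\lambda/2$ gives $\mathbb P(|n^{-1}\sum_i\xi_i-E\xi_1|>9\lambda)\le2p^{-9/4}$ for large $n$. There are at most $4p^2$ pairs, so part 1 follows.

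Next let $\epsilon_i'$ be an independent copy of $\epsilon_i$. Jensen's inequality, symmetry and $(2k)!\ge k^kk!$ give

$$
Ee^{t\epsilon_i}\le Ee^{t(\epsilon_i-\epsilon_i')}\le1+\sum_{k\ge1}\frac{(2t\kappa_\epsilon)^{2k}(2k)^k}{(2k)!}\le e^{8\kappa_\epsilon^2t^2}.
$$

Hence $\mathbb P(|Z(w_m)|>y\mid\mathbf X)\le2e^{-y^2/\nu^2}$ for $y\ge0$. By the union bound, the maximum exceeds $\nu\sqrt{\log N}+y$ with probability at most $2e^{-y^2/\nu^2}$. $\square$

### 6.2 Technical details in Sections 3.1 and 3.2

**Lemma 2.** *Under Assumptions 2, 3, 5 and 6, there is an event $\mathcal E$, determined by $\mathbf X$ and of probability tending to one, on which*

$$
\max_lQ_l(\hat v_l)\le M_0+O(\lambda),\qquad\max_l\|X_l\|^2/n\le D+O(\lambda). \tag{6.1}
$$

*Moreover, there is $\eta_n=o_p(1)$ such that, for all $l$ and all $v$ with $v^\top X_l=n$,*

$$
\left|\frac{n\{\tilde\beta_l(v)-\beta_l\}}{\sigma\|v\|}-Z(v)\right|\le\eta_n\sqrt{Q_l(v)}. \tag{6.2}
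$$

*Proof of Lemma 2.* Let $\mathcal E$ be the event in Lemma 1 for $\mathcal U=\{e_l,\Omega e_l:l\le p\}$. The pair $(e_l,e_l)$ gives the second bound in (6.1). Put $w_l=\mathbf X\Omega e_l$, and note that $\|\Omega e_l\|^2\le\omega/\Lambda_{\min}$. The pairs $(\Omega e_l,e_k)$ and $(\Omega e_l,\Omega e_l)$ give, uniformly in $l$,

$$
\frac{w_l^\top X_l}{n}=1+O(\lambda),\qquad
u_{-l}(w_l)\le9\kappa^2\lambda\sqrt{\omega/\Lambda_{\min}},\qquad
\frac{\|w_l\|^2}{n}\le\omega+O(\lambda).
$$

A multiple of $w_l$ is therefore feasible in (2.1). By homogeneity,

$$
Q_l(\hat v_l)\le\frac{Q_l(w_l)}{(w_l^\top X_l/n)^2}\le M_0+O(\lambda).
$$

If $v^\top X_l=n$, then $n/\|v\|\le\|X_l\|$. The left side of (6.2) thus equals

$$
\frac{|v^\top\mathbf X_{-l}(\beta-\hat\beta)_{-l}|}{\sigma\|v\|}\le\frac{\|X_l\|\,u_{-l}(v)\,\|\hat\beta-\beta\|_1}{\sigma}.
$$

Since $u_{-l}(v)\le\lambda\sqrt{Q_l(v)/C_0}$, we may take

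$$
\eta_n=\frac{\lambda\max_l\|X_l\|\,\|\hat\beta-\beta\|_1}{\sigma\sqrt{C_0}}=O_p\Big(\frac{s_0\log p}{\sqrt n}\Big).\qquad\square
$$

*Proof of Proposition 1.* Lemma 2 and the bound $n/\|\hat v_l\|\le\|X_l\|$ give, uniformly in $l$,

$$
\frac{\hat\sigma}{\sigma}T_l=\frac{\sqrt n\beta_l}{\sigma}\cdot\frac{\sqrt n}{\|\hat v_l\|}+Z(\hat v_l)+o_p(1),\qquad
\frac1{\sqrt{M_0}}-o_p(1)\le\frac{\sqrt n}{\|\hat v_l\|}\le\sqrt D+o_p(1).
$$

Apply part 2 of Lemma 1 to all the $\hat v_l$, and then to those with $l\in B$. With Assumptions 1 and 4, this yields

$$
\max_{l\notin B}\frac{|T_l|}{\sqrt{\log p}}\le\sqrt{d_0D}+\nu+o_p(1),\qquad
\min_{l\in B}\frac{|T_l|}{\sqrt{\log p}}\ge\sqrt{d_1/M_0}-\nu\sqrt\gamma-o_p(1).
$$

Comparing these bounds with $\sqrt\tau$ proves both claims. $\square$

*Proof of Theorem 1.* The larger of $u_{A\setminus\{j\}}$ and $u_{A^c\setminus\{j\}}$ is $u_{-j}$. Hence $K^{-1}Q_j\le F_A\le KQ_j$, with $K$ depending only on $C_0,C_1,C_2$. On $\mathcal E$, for every $A$,

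$$
Q_j(v_A)\le KF_A(v_A)\le KF_A(\hat v_j)\le K^2Q_j(\hat v_j)=O(1). \tag{6.3}
$$

By (6.2) and Assumption 4, it remains to show that $Z(\tilde v_j)\xrightarrow{d}N(0,1)$.

By Proposition 1, $\tilde v_j=v_B$ with probability tending to one. We may therefore replace $\tilde v_j$ by $v_B$, both in this claim and in (3.3). The vector $v_B$ is a function of $\mathbf X$ alone. Given $\mathbf X$ in $\mathcal E$, the variable $Z(v_B)$ is a sum of independent centered terms with total variance one.

For Gaussian errors, this sum is standard normal. Otherwise, the absolute moments of order $2+\delta$ of its terms sum to at most a constant times $(\|v_B\|_{2+\delta}/\|v_B\|)^{2+\delta}=o_p(1)$. Lyapunov's theorem gives $\mathbb P(Z(v_B)\le y\mid\mathbf X)\to\Phi(y)$ in probability for each $y$. Taking expectations proves (3.4). $\square$

### 6.3 Technical details in Section 3.3

*Proof of Proposition 2.* The left inequality in (3.2) is immediate. Let $\rho=C_0\kappa^4/\Lambda_{\min}$. Since $\max_l\kappa_{0l}^2\ge4\kappa^4D/\Lambda_{\min}$ and $\omega D\ge1$,

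$$
M\ge\omega(1+64e^2\rho)\ge\omega(1+472\rho),\qquad M_0=\omega(1+81\rho).
$$

In case (i), $\nu\sqrt\gamma\le c/\sqrt e$ for large $n$, and $M_0\le M$ gives the right inequality.

In case (ii), (3.1) gives $\rho\ge C_0D/4\ge1/160$. Thus $M/M_0\ge632/241>(1+e^{-1/2})^2$. By (3.5),

$$
\sqrt{d_1/M_0}>(1+e^{-1/2})\sqrt\tau>\sqrt\tau+\nu\ge\sqrt\tau+\nu\sqrt\gamma.\qquad\square
$$

**Example 1.** Let $p=n$, let all entries of $\mathbf X$ and $\epsilon$ be independent $N(0,1)$, and take $\hat\beta=\beta$, $\hat\sigma=1$ and $d_0=0$. Fix $\tau>e\nu^2$ and set $\sqrt{d_1}=\sqrt\tau+1/4$. Let $\beta_l=\sqrt{d_1}\lambda$ on a set $B\not\ni j$ of size $\lfloor n^{1/4}\rfloor$, and let $\beta_l=0$ elsewhere. Assumptions 1–6 hold. Both $M$ and $M_0$ tend to one as $C_0\downarrow0$, so we can fix $C_0$ such that (3.5) holds and $\nu\sqrt{M_0-1}\le1/4$.

Write $\hat v_l=X_l+r_l$. The constraint and (6.1) give $\|r_l\|^2/n\le M_0-1+o_p(1)$ uniformly in $l$. Also,

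$$
\frac{\tilde\beta_l(\hat v_l)}{\lambda}=\sqrt\tau+\frac14+\frac{X_l^\top\epsilon}{n\lambda}+\frac{r_l^\top\epsilon}{n\lambda}.
$$

By Lemma 1, the last term is uniformly at most $1/4+o_p(1)$ in absolute value. Given $\epsilon$, the variables $X_l^\top\epsilon$ are independent $N(0,\|\epsilon\|^2)$. The minimum of the third term over $B$ is therefore $-2^{-1/2}+o_p(1)$.

Now $\sqrt n/\|\hat v_l\|\le1+o_p(1)$ and $\sqrt\tau>\nu\ge4$. The minimizing index thus has $|T_l|/\sqrt{\log p}\le\sqrt\tau-1/5+o_p(1)$. Hence $\mathbb P(\hat A\supset B)\to0$.

The two remaining proofs use $\hat V=(\hat v_1,\dots,\hat v_p)$ as an approximate dual basis. On $\mathcal E$, (6.1) and the triangle inequality give, uniformly in $t\in\mathbb R^p$,

$$
n^{-1/2}\|\hat Vt\|=O(\|t\|_1),\qquad\|n^{-1}\mathbf X^\top\hat Vt-t\|_\infty=O(\lambda\|t\|_1). \tag{6.4}
$$

*Proof of Proposition 3.* Put $h=s_0\lambda$, so that $s_0h\to0$. We work on $\mathcal E$, with all bounds uniform over $A,A'\subset B$. Set $t_k=v_A^\top X_k/n$ for $k\in B\setminus\{j\}$, and $t_k=0$ otherwise. By (6.3), $\|t\|_1=O(h)$. By (6.4), the vector $w=v_A-\hat Vt$ satisfies

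$$
n^{-1/2}\|w-v_A\|=O(h),\qquad u_{B\setminus\{j\}}(w)=O(\lambda h),\qquad u_{B^c\cup\{j\}}(w-v_A)=O(\lambda h).
$$

Rescaling $w$ by $1+O(\lambda h)$ makes $w^\top X_j=n$ and preserves these bounds. Consequently,

$$
F_{A'}(v_{A'})\le F_{A'}(w)\le n^{-1}\|v_A\|^2+C_2\lambda^{-2}u_{B^c\setminus\{j\}}(v_A)^2+O(h)\le F_A(v_A)+O(h).
$$

Exchanging $A$ and $A'$ shows that the two minimum values differ by $O(h)$. Strong convexity then gives

$$
n^{-1}\|w-v_{A'}\|^2\le F_{A'}(w)-F_{A'}(v_{A'})=O(h).
$$

Since $n^{-1/2}\|v_A\|\ge\sqrt n/\|X_j\|$ is bounded below, all the unit vectors $v_A/\|v_A\|$ lie within $O(\sqrt h)$ of $v_B/\|v_B\|$. Part 2 of Lemma 1, applied to the at most $2^{s_0}$ differences, yields

$$
\max_{A\subset B}|Z(v_A)-Z(v_B)|=O_p(\sqrt{s_0h})=o_p(1).
$$

Because $\mathbb P(\hat A\subset B)\to1$, we obtain $Z(\tilde v_j)=Z(v_B)+o_p(1)$. Condition (3.3) passes to $v_B$, since $\|\cdot\|_{2+\delta}\le\|\cdot\|$. The rest of the proof of Theorem 1 applies unchanged. $\square$

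### 6.4 Technical details in Section 4

*Proof of Theorem 2.* By homogeneity, assume $\|a\|=1$. Put $w=\mathbf X\Omega a$ and $r=a-\mathbf X^\top w/n$. Lemma 1 with $\mathcal U=\{e_1,\dots,e_p,a,\Omega a\}$ shows that, with probability tending to one,

$$
\|w\|+\|\mathbf Xa\|=O(\sqrt n),\qquad\|r\|_\infty=O(\lambda).
$$

We work on the intersection of this event with $\mathcal E$. By (6.4), $G=\mathbf X_S^\top\hat V_S/n$ differs from the identity by $O(s\lambda)=o(1)$ in the $\ell_1$ operator norm. So $t_S=G^{-1}r_S$ exists and $\|t_S\|_1=O(s\lambda)$. The vector $w+\hat V_St_S$ is feasible, and by (6.4) its objective is $O(1)$ uniformly in $A$. Hence $u_{S^c}(\tilde v_a)=O(\lambda)$.

The constraint gives $n=\tilde v_a^\top\mathbf Xa\le\|\tilde v_a\|\|\mathbf Xa\|$. Therefore

$$
\left|\frac{n\{\tilde\beta_S(\tilde v_a)-a^\top\beta\}}{\sigma\|\tilde v_a\|}-Z(\tilde v_a)\right|\le\frac{\|\mathbf Xa\|\,u_{S^c}(\tilde v_a)\,\|\hat\beta-\beta\|_1}{\sigma}=o_p(1).
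$$

Replace $\hat A$ by $B$ using Proposition 1, and conclude as in the proof of Theorem 1. $\square$

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, **80**, 597–623.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, **49**, 3206–3227.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, **15**, 2869–2909. arXiv:1306.3171.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, **42**, 1166–1202.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

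Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Yi, S. and Zhang, X. (2022). Projection-based inference for high-dimensional linear models. *Statistica Sinica*, **32**, 915–937, and Supplementary Material.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, **76**, 217–242.
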